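# Online Load Balancing without Monotonicity: Anonymous Prices Steer Gradient Play to Equilibrium in Almost Every Smooth Concave Game on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

$N$ players share $K$ resources and learn by noisy projected gradient ascent. A manager posts one nonnegative price per resource, the same for all players, and observes only noisy total loads. If the game is strongly monotone, the manager is known to be able to lead the players to a Nash equilibrium (NE) that meets target loads. We show that monotonicity can be replaced by genericity.

We assume that the action sets are polytopes containing the origin, the rewards are smooth and concave in each player's own action, and the targets are in general position. The step sizes are $\gamma_nt^{-a}$, where $a\in(1/2,1)$ is known and the $\gamma_n$ are not. We construct one deterministic pricing rule that succeeds for almost every perturbation of every such game by linear and pairwise bilinear terms. With probability 1, the actions and prices converge to an NE that meets the targets, at rate $O(t^{-\kappa})$ for any preset $\kappa\in(0,a-1/2)$. This holds even if every equilibrium is unstable under gradient play. The rule is a search, and we give no bound on its transient. We also show that the exceptional set of games cannot be removed.

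## 1. Introduction

The operator of a power grid or a wireless network cannot see its users' preferences, and often cannot see their individual consumption. It can measure the total load on each resource and announce a price. Bistritz & Bambos (2021) showed that this is enough to move selfish gradient learners to an NE that respects target loads, provided that the game is strongly monotone.

In a strongly monotone game the players find the equilibrium themselves, and the manager only has to move it. In a general game, gradient play may cycle forever at a fixed price. The manager must then produce the convergence as well as the balance. Its means look inadequate: the state has $NK$ coordinates and unknown nonlinear dynamics, while the manager has $K$ inputs and $K$ outputs.

We prove that these means suffice for almost every smooth concave game on polytopes (Theorem 1). The result says something even when the targets never bind. In almost every finite game in which all players have the same number of actions, vanishing anonymous prices computed from action counts make gradient play converge to an exact NE of the original game (Corollary 1). With two actions, one scalar price does this for any number of players.

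The main obstacle is global. There are open sets of games with strict equilibria that no price sequence can approach from the origin (Section 5), so the manager cannot simply pick an equilibrium and drive the players there. We show that *some* equilibrium can always be approached in a generic game. A high price sends all players to the origin, and a connected set of priced equilibria joins the origin to a load-balancing one. This set may turn back, become unstable and pass between faces of the action sets. We prove that reachability nevertheless propagates along all of it.

Two further difficulties remain. The manager must hold an unstable equilibrium with nonnegative prices, even if the limiting price is zero. It must also recognize success from total loads alone, although players could be moving while their total stays constant. We handle the first with a vanishing price floor, and we show that the second does not occur in generic games.

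Theorem 1 establishes what aggregate information and anonymous prices make possible. It does not provide an efficient algorithm. The search may be very long, and prices and overloads may be large while it lasts.

### 1.1. Related Work

**Pricing unknown games.** Our model and objective come from Bistritz & Bambos (2021), who prove $L^2$ convergence in strongly monotone games. Their Lemma 2 uses a large price to push the loads below the targets, which suggested our reset. Chandak et al. (2024) treat linear constraints in strongly monotone games, with almost sure convergence and a mean square violation of nearly $O(t^{-1/4})$. Sarkar & Aggarwal (2026) study faster versions of the underlying two-time-scale scheme, still with a contractive fast map. Tampubolon & Boche (2019) bound time-averaged violations for priced online learners.

Our theorem does not contain these results. The first two papers cover every strongly monotone game and nonpolyhedral action sets, and our rate has a random constant. What we remove is the need for the players' dynamics to be stable.

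**Steering learners.** Zhang et al. (2025) steer arbitrary no-regret learners in unknown finite games in polynomial time. Their principal observes each player and uses individual payments and private signals, and the guarantee concerns time averages and correlated equilibria with payments. Canyakmaz et al. (2024) combine system identification with predictive control using observed strategy profiles, and ask when controlled game dynamics can be globally stabilized. Zhang et al. (2026) give controllability conditions for regularized learners. We know of no earlier result giving global last-iterate convergence to an NE in generic unknown games from anonymous prices and aggregate feedback.

**Changing the players' rule.** Hart & Mas-Colell (2003) rule out general convergence of uncoupled first-order dynamics. Toonsi & Shamma (2023) stabilize mixed equilibria locally by higher-order learning, using rank tests of the kind we use. Foster & Young (2006) and Germano & Lugosi (2007) obtain global results by letting players search and test. Our players keep running ordinary gradient ascent.

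**Control ideas.** Switching through a list of controllers goes back to Mårtensson (1985) and Fu & Barmish (1986). Steering along a connected set of steady states appears in Coron & Trélat (2004). Homotopies are a standard way to compute equilibria (Herings & Peeters, 2010). Here we must cross uncontrollable points and changes of face, and prove the needed genericity within a finite-dimensional family of games.

### 1.2. Notation

The matrix $E$ maps $\alpha\in\mathbb R^K$ to $(\alpha,\dots,\alpha)\in\mathbb R^{NK}$, so $E^\top x=\sum_nx_n$ is the total load. We write $\Pi$ for Euclidean projection, $P_T$ for projection onto a subspace $T$, and $N_{\mathcal X}(x)$ for the outward normal cone. The subvector of $y$ indexed by $S$ is $y_S$. Vector inequalities are coordinatewise. An unnumbered constant $C$ may change from line to line.

## 2. Problem Formulation

Player $n$ chooses $x_n$ in a polytope $\mathcal X_n\subset\mathbb R_+^K$ with $0\in\mathcal X_n$. Let $\mathcal X=\prod_n\mathcal X_n$. At price $\alpha\in\mathbb R^K_+$, her utility is $r_n(x)-\langle\alpha,x_n\rangle$. The reward $r_n$ is $C^\infty$ near $\mathcal X$ and concave in $x_n$. Let $F=(\nabla_{x_n}r_n)_n$.

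We call $(x,\alpha)$ a *rest point* if
$$F(x)-E\alpha\in N_{\mathcal X}(x).$$
By concavity, this means that $x$ is an NE at price $\alpha$. Concavity is used nowhere else.

**Definition 1 (Objective).** For targets $l^*>0$, let
$$\mathcal L=\{(y,\alpha):\ y\le l^*,\ \alpha\ge0,\ \langle\alpha,l^*-y\rangle=0\}.$$
The set $\mathcal N_{\rm opt}$ consists of the rest points $(x,\alpha)$ with $(E^\top x,\alpha)\in\mathcal L$. At such a point no resource is overloaded, and a resource below its target is free.

For $x\in\mathcal X$, let $\Phi(x)$ be the smallest face containing $x$, let $T(x)$ be its direction space, and let $S(x)=\{k:(E^\top x)^k=l^*_k\}$.

**Definition 2 (General position).** The targets are in general position if, for every $x\in\mathcal X$, the map $v\mapsto(E^\top v)_{S(x)}$ from $T(x)$ to $\mathbb R^{S(x)}$ is onto.

This can fail only if some $l_S^*$ lies in the image of a face whose image is not full-dimensional. It therefore holds for all $l^*$ outside finitely many hyperplanes. It also holds if every target exceeds the largest possible load.

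**Definition 3 (Learning and feedback).** Let $a\in(1/2,1)$, $\eta_t=t^{-a}$ and $\Gamma=\operatorname{diag}(\gamma_1I_K,\dots,\gamma_NI_K)$ with all $\gamma_n>0$. At turn $t\ge1$ the manager posts $\alpha_t$, the players update
$$x_{t+1}=\Pi_{\mathcal X}\big(x_t+\eta_t\Gamma(F(x_t)+\xi_t-E\alpha_t)\big),\tag{1}$$
and the manager observes $y_t=E^\top x_t+\zeta_t$. For some filtration, $(x_t,\alpha_t)$ is $\mathcal F_t$-measurable and $(\xi_t,\zeta_t)$ is $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, the noise $(\xi_t,\zeta_t)$ has mean zero and second moment bounded by a constant.

**Definition 4 (Perturbations).** Let $\theta=(c,M)$, where $c\in\mathbb R^{NK}$ and $M$ is an $NK\times NK$ matrix whose diagonal $K\times K$ blocks are zero. The game $r^\theta$ has rewards
$$r_n^\theta(x)=r_n(x)+\Big\langle c_n+\sum_{m\ne n}M_{nm}x_m,\ x_n\Big\rangle .$$
Its gradient field is $F_\theta(x)=F(x)+Mx+c$. These perturbations preserve concavity in each player's own action.

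## 3. Online Learning for Load Balancing

Let $\tau_t=\sum_{i<t}\eta_i$. A *plan* is a finite list of rational numbers that describes:

- a *schedule*, which is a step function $\beta:[0,D)\to\mathbb R_+^K$ with $D>0$;
- an affine controller of any finite dimension, with matrices $G,H,L$ and vectors $g_0,g_1,b$;
- initial values $q^\circ$, $\hat y^\circ$ and $s^\circ>0$.

There are countably many plans. Fix a sequence in which each appears infinitely often.

**Algorithm 1.** *Input:* $l^*$, $a$ and $\kappa\in(0,a-1/2)$. For each plan in the sequence, run the following *trial*. Denote its first turn by $t'$.

1. **Steer.** While $\tau_t-\tau_{t'}<D$, post $\alpha_t=\beta(\tau_t-\tau_{t'})$.
2. **Hold.** Let $t_0$ be the next turn, and set $q_{t_0}=q^\circ$ and $\hat y_{t_0}=\hat y^\circ$. At each turn $t\ge t_0$, let $s_t=s^\circ(t_0/t)^\kappa$, post $\alpha_t=[Lq_t+b]^+$, and update
$$q_{t+1}=q_t+\eta_t\big(Gq_t+H(y_t-l^*)+g_0+s_tg_1\big),\qquad \hat y_{t+1}=\hat y_t+\eta_t(y_t-\hat y_t).\tag{2}$$
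3. **Test.** After each turn $t\ge t_0$, abandon the trial unless some $(y,\alpha)\in\mathcal L$ satisfies
$$\|(\hat y_i,\alpha_i)-(y,\alpha)\|_\infty\le(t_0/i)^\kappa\quad\text{for all }t_0\le i\le t.\tag{3}$$

The test only requires maintaining $2K$ intersections of intervals. The algorithm does not use $N$, the action sets, the rewards, the multipliers $\gamma_n$ or the noise level.

## 4. Convergence Analysis

**Theorem 1.** *Fix action sets, rewards $r$ and multipliers $\gamma_n$ as in Section 2, and targets $l^*>0$ in general position. For Lebesgue-almost every $\theta$, the following holds in the game $r^\theta$.*

*For every $a\in(1/2,1)$, every $\kappa\in(0,a-1/2)$, every initial profile and every noise process as in Definition 3, with probability 1 Algorithm 1 runs finitely many trials, and there is a point $(x^*,\alpha^*)\in\mathcal N_{\rm opt}$ such that*
$$\|x_t-x^*\|+\|\alpha_t-\alpha^*\|=O(t^{-\kappa}).$$
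*The limit and the implied constant may be random. Moreover, $\mathbb E\|x_t-x^*\|^2\to0$.*

We now state the lemmas behind the theorem. All proofs follow the references.

The *mean dynamics* of (1) are
$$\dot x\in\Gamma(F(x)-E\alpha)-N_{\mathcal X}(x).\tag{4}$$
Faces and normal cones of $\mathcal X$ are products over the players. Hence $\Gamma N_{\mathcal X}(x)=N_{\mathcal X}(x)$, and $\Gamma$ commutes with $P_T$ for the direction space $T$ of any face. A solution that stays in the relative interior of such a face satisfies
$$\dot x=\Gamma P_T(F(x)-E\alpha).\tag{5}$$

At a rest point $(x,\alpha)$, write $T=T(x)$ and $J=DF(x)$. Let $\Psi\supseteq\Phi(x)$ be the face on which $\langle F(x)-E\alpha,\cdot\rangle$ is maximal, and let $U$ be its direction space. The *defect* of the rest point is $j=\dim U-\dim T$.

We call $\lambda\in\mathbb C$ an *uncontrollable mode* if
$$E^\top w=0,\qquad P_T(J^\top-\lambda\Gamma^{-1})w=0\quad\text{for some nonzero }w\in U+\mathrm iU.\tag{6}$$
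An *unobservable mode* is defined in the same way, with $J$ in place of $J^\top$ and $T$ in place of $U$. A rest point is *controllable* if $j=0$ and it has no uncontrollable mode. For $j=0$, these are the Hautus tests for the linearization of (5) with input $\alpha$ and output $E^\top x$. All the control theory that we use can be found in Sontag (1998).

Next we add a price floor $s$ to the objective:
$$\mathcal C=\{(x,\alpha,s):\ s\ge0,\ (x,\alpha)\text{ is a rest point},\ (E^\top x,\alpha-s\mathbf 1)\in\mathcal L\}.$$
This set is closed, and its slice at $s=0$ is $\mathcal N_{\rm opt}$.

**Definition 5.** A game is *regular* if the following hold.

- **(R1)** Every point of $\mathcal C$ has $j\le1$ and no uncontrollable mode in $\mathrm i\mathbb R$. All but countably many points of $\mathcal C$ are controllable.
- **(R2)** $\mathcal N_{\rm opt}$ is countable. Each of its points $(x,\alpha)$ is controllable, has no unobservable mode, and has $\alpha^k>0$ for all $k\in S=S(x)$. At each such point, the following linear map on $T\times\mathbb R^K$ is invertible:
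$$(v,u)\mapsto\big(P_T(Jv-Eu),\ (E^\top v)_S,\ u_{S^c}\big).\tag{7}$$
- **(R3)** A solution of (4) on $[0,\infty)$ with constant price $\alpha$ and constant total load $y$, where $(y,\alpha)\in\mathcal L$, is constant.

**Lemma 1.** *If $l^*$ is in general position, then $r^\theta$ is regular for almost every $\theta$.*

The next lemma turns the stochastic analysis into a deterministic one.

**Lemma 2.** *(i) With probability 1, there is a finite $C_0$ such that*
$$\sup_{t'\ge t}\Big\|\sum_{i=t}^{t'}\eta_i(\xi_i,\zeta_i)\Big\|\le C_0t^{-\kappa}\quad\text{for all }t.\tag{8}$$

*(ii) Let $\mathcal Z=\mathcal X\times\mathbb R^{d'}$, let $f$ be a Lipschitz vector field on $\mathcal Z$, and let $B,D>0$. Suppose that $z_{i+1}=\Pi_{\mathcal Z}(z_i+\eta_i(f(z_i)+p_i))$ for $t\le i<t'$, where $\tau_{t'}-\tau_t\le D$. Let $z(\cdot)$ solve $\dot z\in f(z)+p(\tau)-N_{\mathcal Z}(z)$ with $z(0)=z_t$. If $\|z_t\|\le B$ and $\sup_\tau\|p(\tau)\|\le B$, then*
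$$\|z_{t'}-z(\tau_{t'}-\tau_t)\|\le C\Big(\eta_t+\max_{t\le v\le t'}\Big\|\sum_{i=t}^{v-1}\eta_ip_i-\int_0^{\tau_v-\tau_t}p\Big\|\Big),$$
*where $C$ depends only on $\mathcal Z,f,B,D$.*

We also need the local geometry at a rest point. If $j=1$, let $e$ be the unit vector in $U\cap T^\perp$ that points into $\Psi$. If $j=0$, all terms involving $e$, $h$ and $m$ below are omitted.

**Lemma 3.** *Let $(x_0,\alpha_0)$ be a rest point with $j\le1$, and let $\nu_0=F(x_0)-E\alpha_0$.*

*(i) For $(x,\nu)$ near $(x_0,\nu_0)$, we have $x\in\mathcal X$ and $\nu\in N_{\mathcal X}(x)$ if and only if*
$$x=x_0+z+he,\qquad P_U\nu=-me,\qquad z\in T,\quad h,m\ge0,\quad hm=0.\tag{9}$$

*(ii) Suppose that $j=0$, and consider trajectories along which $(x,\alpha)$ stays close enough to $(x_0,\alpha_0)$. Every such solution of (5) in $x_0+T$ solves (4). Every such solution of (4) lies in $x_0+T$ after one unit of time.*

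The next two lemmas are the core of the argument. The first joins nearby rest points by a controlled trajectory. The points may be unstable, uncontrollable, or on different faces.

**Lemma 4.** *Let $(x_0,\alpha_0)$ be a rest point with $\alpha_0>0$, $j\le1$ and no uncontrollable mode in $\mathrm i\mathbb R$. It has a neighborhood with the following property. For any two rest points $(x_\pm,\alpha_\pm)$ in the neighborhood, there is a solution of (4) on $\mathbb R$, with continuous positive prices, such that $x(\tau)\to x_\pm$ as $\tau\to\pm\infty$ and $x(\tau)\in\Phi(x_-)$ for $\tau\le-1$.*

Let $\mathcal R$ be the closure of the set of states that (4) can reach from $0$ with bounded measurable nonnegative prices.

**Lemma 5.** *In a regular game, for every $s>0$ there is a point $(x,\alpha,s)\in\mathcal C$ with $x\in\mathcal R$. For every $x\in\mathcal R$ and $\varepsilon>0$, a single schedule brings (4) from every initial state to within $\varepsilon$ of $x$.*

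The last two lemmas show that the test accepts some plan, and that it accepts only successful trials.

**Lemma 6.** *In a regular game there is a plan such that, on every sample path satisfying (8), a trial of this plan that starts late enough is never abandoned.*

**Lemma 7.** *Consider a regular game and a sample path satisfying (8). If some trial is never abandoned, then $\|x_t-x^*\|+\|\alpha_t-\alpha^*\|=O(t^{-\kappa})$ for some $(x^*,\alpha^*)\in\mathcal N_{\rm opt}$.*

## 5. Applications and Examples

### 5.1. Finite Games

Let each player have actions $0,1,\dots,K$, and let $x_n^k$ be her probability of playing $k\ge1$. At each turn the players sample their actions independently. Player $n$ estimates the $k$th coordinate of her gradient by the payoff difference between actions $k$ and $0$ against the others' sampled actions. She then updates by (1). The manager charges $\alpha_t^k$ for action $k$ and observes only how many players chose each action.

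**Corollary 1.** *Fix $N$, $K$ and the $\gamma_n$, and run Algorithm 1 with all $l_k^*>N$. For Lebesgue-almost every payoff array, with probability 1 the mixed strategies converge at rate $O(t^{-\kappa})$ to an NE of the unpriced game. The total payment up to turn $t$ is $O(t^{1-\kappa})$.*

### 5.2. What Prices Cannot Do

Consider a version of the game of Jordan (1993). Let $N=3$, $K=1$, $\mathcal X_n=[0,1]$, $\gamma_n=1$, $l^*=4$ and $r_n=x_n(\frac12-x_{n+1})$, with indices modulo 3. Let $\xi_t$ be standard Gaussian and independent of $\mathcal F_t$.

**Proposition 1.** *For all small $\theta$, the set $\mathcal N_{\rm opt}$ of $r^\theta$ is a single point $(x^*,0)$, and the following hold.*

*(i) Under any manager, the event that $x_t\to x^*$ and $\alpha_t=0$ for all large $t$ has probability 0.*

*(ii) If $\theta=0$, then $x_t\to x^*$ has probability 0 under any manager, even one that knows the game and observes $x_t$.*

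Part (ii) shows that "almost every" cannot be replaced by "every" in Theorem 1. Part (i) shows that the integral rule $\alpha_{t+1}=[\alpha_t+\varepsilon_t(E^\top x_{t+1}-l^*)]^+$ with $\sum_t\varepsilon_t=\infty$ fails for an open set of $\theta$, since its price is eventually zero. Algorithm 1 succeeds almost everywhere on that set.

The manager also cannot choose the limit in general. Take two players on $[0,1]$ with equal step sizes, no noise, and $F=(2-3x_2,\,1-3x_1)$. On the set $\{x_1\ge x_2\}$ we have $F_1-F_2\ge1$. The common price cancels in the difference and projection onto $[0,1]$ preserves order, so this set is invariant under all prices. Thus the strict NE $(0,1)$ cannot be approached from the origin. This remains true after any small perturbation.

## 6. Conclusions

For generic smooth concave games on polytopes, total loads and anonymous nonnegative prices are enough to bring gradient learners to a load-balancing equilibrium. The equilibrium does not have to be stable.

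We have not bounded the length of the search. Since computing an NE is PPAD-hard (Daskalakis et al., 2009), one should not expect an efficient rule of this generality. It would be valuable to find classes of nonmonotone games in which the path of Lemma 5 can be followed quickly. Curved action sets and unknown or unequal step-size exponents remain open.

## 7. Proof of Lemma 1

We use the parametric transversality theorem (Guillemin & Pollack, 1974). Consider $p$ smooth equations on a manifold $\mathcal M$ that depend smoothly on $\theta$. Suppose that their derivative in $\theta$ is onto at every solution. Then, for almost every $\theta$, their derivative along $\mathcal M$ is onto at every solution, and the solutions form a manifold of dimension $\dim\mathcal M-p$.

We call $\dim\mathcal M-p$ the *count*. A negative count means that there are no solutions, and a zero count means that there are countably many. We apply the theorem to finitely many systems.

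The following observation supplies the surjectivity.

$(*)$ *If $w_1,\dots,w_p\in\ker E^\top$ are linearly independent real vectors, then $M\mapsto(Mw_1,\dots,Mw_p)$ is onto $(\mathbb R^{NK})^p$. The same holds with $M^\top$.*

Indeed, block $n$ of a vector in $\ker E^\top$ is minus the sum of its other blocks. The $w_i$ therefore stay independent when block $n$ is deleted. Block row $n$ of $M$ is an arbitrary linear map of the remaining blocks, which proves $(*)$.

**Defects.** Fix faces $\Phi\subseteq\Psi$ with direction spaces $T\subseteq U$ of dimensions $d$ and $d+j$. Fix a set $S$ that equals $S(x)$ for some $x$ in the relative interior of $\Phi$. Define
$$Q=\{(x,\alpha,s):\ x\in\operatorname{relint}\Phi,\ (E^\top x)_S=l_S^*,\ \alpha^k=s\text{ for }k\notin S\},$$
with no sign constraints on $\alpha$ or $s$. By general position, $\dim Q=(d-|S|)+|S|+1=d+1$. The slice $Q_0=Q\cap\{s=0\}$ has dimension $d$.

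Every point of $\mathcal C$ lies in the set $Q$ defined by its own $\Phi,\Psi,S$, and it satisfies the $d+j$ equations
$$P_U(F_\theta(x)-E\alpha)=0.\tag{10}$$
Their derivative in $c$ is onto. The count on $Q$ is $1-j$. So $j\le1$ on $\mathcal C$, and $j=1$ at only countably many points.

The count on $Q_0$ is $-j$. So $\mathcal N_{\rm opt}$ is countable, and $j=0$ at its points. At these points the derivative of (10) along $Q_0$ is bijective. This says that (7) has trivial kernel, so (7) is invertible. For $k\in S$, the count on $Q_0\cap\{\alpha^k=0\}$ is negative, so $\alpha^k>0$.

**Modes.** We may now assume that $j\le1$. Let $W=U\cap\ker E^\top$. If $W=\{0\}$, there are no modes. Otherwise $\dim W\le d+j-1$, because the product space $U$ contains a nonzero vector supported on one block, and such a vector is not in $W$.

Adjoin the second equation of (6) to (10), with $w$ and $\lambda$ as further unknowns. If $\lambda$ is real, we can take $w$ real and on the unit sphere of $W$. If $\lambda$ is not real, we normalize one coordinate of $w$, in a basis of $W$, to equal 1.

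In the second case, $\operatorname{Re}w$ and $\operatorname{Im}w$ are independent at every solution. Otherwise $w$ is a complex multiple of a real solution $w'$, and the imaginary part of (6) gives $P_T\Gamma^{-1}w'=0$. Then $\Gamma^{-1}w'$ lies in $U\cap T^\perp$, a product space of dimension at most 1. So $w'$ is supported on one block, and $E^\top w'=0$ forces $w'=0$.

In both cases, $(*)$ shows that varying $M$ changes the new equations arbitrarily. The vector $c$ does not enter them, and it changes (10) arbitrarily. Transversality therefore applies, with these counts:

| Range of $\lambda$ | New unknowns, at most | New equations | Count on $Q$, at most |
|---|---|---|---|
| $\{0\}$ | $d+j-2$ | $d$ | $-1$ |
| $\mathrm i\mathbb R\setminus\{0\}$ | $2(d+j-2)+1$ | $2d$ | $j-2$ |
| $\mathbb R$ | $d+j-1$ | $d$ | $0$ |
| $\mathbb C\setminus\mathbb R$ | $2(d+j-2)+2$ | $2d$ | $j-1$ |

The first two rows exclude modes on the imaginary axis. The last two show that only countably many points with $j=0$ are uncontrollable. This proves (R1).

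On $Q_0$, with $j=0$, every count drops by one and is negative. The same argument with $J$ in place of $J^\top$ excludes unobservable modes. This proves (R2).

**Motion at constant load.** Suppose that $x(\cdot)$ violates (R3). Solutions of (4) are unique forward in time (Section 8), so $(x(0),\alpha)$ is not a rest point. Hence the trajectory meets no rest point during some interval $(0,\bar\tau)$.

Choose a time in this interval at which $\dim\Phi(x(\tau))$ is maximal. Since $\Phi(x')\supseteq\Phi(x)$ for $x'$ near $x$, the face $\Phi(x(\tau))$ is constant on an open interval around that time. There $x(\cdot)$ is a nonconstant smooth solution of (5), and $(x(\tau),\alpha,0)$ stays in one set $Q_0$. All derivatives of $x(\cdot)$ lie in $W=T\cap\ker E^\top$, and $\dim W\le d-1$.

Let $p\ge1$ be the largest number such that the first $p$ derivatives are independent at some time in this interval. Denote the $i$th derivative by $v_i$. On a subinterval, $v_1,\dots,v_p$ are independent and $v_{p+1}=\sum_{i\le p}b_iv_i$, with coefficients that may depend on time. Differentiating (5) gives
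$$v_1=\Gamma P_T(F_\theta(x)-E\alpha),\qquad v_{i+1}=\Gamma P_T\big(Mv_i+\varphi_i(x,v_1,\dots,v_i)\big),\quad1\le i\le p.\tag{11}$$
The smooth maps $\varphi_i$ come from the chain rule applied to $F$, and they do not depend on $\theta$.

Substitute $v_{p+1}=\sum_ib_iv_i$ and regard (11) as $(p+1)d$ equations. The unknowns are a point of $Q_0$, independent vectors $v_1,\dots,v_p\in W$, and $b_1,\dots,b_p$. By $(*)$, the derivative in $\theta$ is onto. The count is at most
$$d+p(d-1)+p-(p+1)d=0.$$
So for almost every $\theta$ there are only countably many solutions. But $x(\tau)$ takes uncountably many values on the subinterval. This contradiction proves (R3). ∎

## 8. Proof of Lemma 2

(i) Since $2(a-\kappa)>1$, the martingale $\sum_{i\le t}i^\kappa\eta_i(\xi_i,\zeta_i)$ is bounded in $L^2$. Its paths are therefore bounded with probability 1. Summation by parts against the decreasing sequence $i^{-\kappa}$ gives (8).

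(ii) We use the Lipschitz property of the Skorokhod map (Dupuis & Ishii, 1991; see also Dupuis & Nagurney, 1993). Let $\mathcal Z$ be a convex polyhedron, and let $\psi$ be a right-continuous path of bounded variation with $\psi(0)\in\mathcal Z$. There is a unique right-continuous path $z=\psi+k$ in $\mathcal Z$ such that $k(0)=0$, $k$ has bounded variation, and $dk$ is directed along $-N_{\mathcal Z}(z)$. The map $\psi\mapsto z$ is Lipschitz in the uniform norm on any interval $[0,\tau]$, with a constant that depends only on $\mathcal Z$.

With Picard iteration and Gronwall's inequality, this gives existence and uniqueness for all the differential inclusions in this paper. It also gives Lipschitz dependence, over bounded times, on the initial state and on the input in $L^1$.

For $\tau\in[\tau_v-\tau_t,\tau_{v+1}-\tau_t)$, define
$$\bar z(\tau)=z_v,\qquad\bar\psi(\tau)=z_t+\sum_{i=t}^{v-1}\eta_i(f(z_i)+p_i).$$
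Then $\bar z$ is the Skorokhod image of $\bar\psi$. Also, $z(\cdot)$ is the image of $\psi(\tau)=z_t+\int_0^\tau(f(z)+p)$. Let $\Delta$ be the maximum in the statement. For $\tau\le\tau_{t'}-\tau_t$,
$$\sup_{[0,\tau]}\|\bar z-z\|\overset{(a)}\le C\sup_{[0,\tau]}\|\bar\psi-\psi\|\overset{(b)}\le C\Big(\eta_t+\Delta+\int_0^\tau\|\bar z-z\|\Big).$$
Here (a) is the Skorokhod bound. Step (b) uses that $f$ is Lipschitz, and that $f(z(\cdot))+p(\cdot)$ is bounded on $[0,D]$, so an incomplete step contributes $O(\eta_t)$. Gronwall's inequality completes the proof. ∎

## 9. Proof of Lemma 3

(i) Every vertex outside $\Psi$ is strictly suboptimal for $\langle\nu_0,\cdot\rangle$. So for $\nu$ near $\nu_0$, all maximizers of $\langle\nu,\cdot\rangle$ over $\mathcal X$ lie in $\Psi$. Thus $\nu\in N_{\mathcal X}(x)$ exactly when $x$ maximizes $\langle\nu,\cdot\rangle$ over $\Psi$.

Near $x_0$, the face $\Psi$ coincides with $x_0+T$ if $j=0$, and with $x_0+T+\mathbb R_+e$ if $j=1$. The optimality condition on this set is (9).

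(ii) Along a solution of (5), the vector
$$\nu=F(x)-E\alpha-\Gamma^{-1}\dot x=(I-P_T)(F(x)-E\alpha)$$
is close to $\nu_0$ and orthogonal to $U=T$. By (i) it lies in $N_{\mathcal X}(x)$, so (4) holds.

For the second claim, note that near $x_0$ the set $\mathcal X$ coincides with $x_0+T+\mathcal K$ for a closed cone $\mathcal K\subseteq T^\perp$. Since $j=0$, there is $\delta>0$ such that $\langle\nu_0,w\rangle\le-2\delta\|w\|$ for all $w\in\mathcal K$. Along a solution of (4), let $w=(I-P_T)(x-x_0)\in\mathcal K$. Then
$$\frac{d}{d\tau}\frac12\langle w,\Gamma^{-1}w\rangle\overset{(a)}\le\langle w,F(x)-E\alpha\rangle\overset{(b)}\le-\delta\|w\|.$$
Step (a) uses $x-w\in\mathcal X$, which makes $\langle w,\cdot\rangle$ nonnegative on $N_{\mathcal X}(x)$. Step (b) holds near $(x_0,\alpha_0)$. So $w$ vanishes within time $C\|w(0)\|\le1$ and then stays zero. ∎

## 10. Proof of Lemma 4

The idea is to prescribe the slack $h$ and the multiplier $m$ in (9), and then solve for the price and the remaining state.

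Suppose first that $j=1$. Since $U\cap T^\perp$ is a one-dimensional product space, $e$ is supported on one block. So $\Gamma e=\gamma e$ for some $\gamma>0$, and $\hat e=E^\top e$ is a unit vector. Write
$$x=x_0+z+he,\qquad\alpha=\alpha_0+\sigma\hat e+u,\qquad z\in T,\quad u\perp\hat e.$$
For $\nu=F(x)-E\alpha-\Gamma^{-1}\dot x$, the equation $P_U\nu=-me$ is equivalent to
$$\sigma=\langle e,F(x)-E\alpha_0\rangle+m-\dot h/\gamma,\qquad\dot z=\Gamma P_T\big(F(x)-E\alpha_0-\sigma E\hat e-Eu\big).\tag{12}$$
By Lemma 3(i), a solution of (12) solves (4) if $z,u,h,m,\dot h$ are small, $h,m\ge0$ and $hm=0$. Its prices are positive because $\alpha_0>0$.

Substitute $\sigma$ into the second equation. Its linearization in $(z,u)$ at the origin is $\dot z=\hat Az+\hat Bu$, where
$$\hat A=\Gamma P_T(I-E\hat ee^\top)J|_T,\qquad\hat B=-\Gamma P_TE|_{\hat e^\perp}.$$

We claim that this pair passes the Hautus test at every $\lambda\in\mathrm i\mathbb R$. If not, some nonzero $w'\in T+\mathrm iT$ satisfies $w'^\top(\hat A-\lambda)=0$ and $w'^\top\hat B=0$. Put $w=\Gamma w'$. The second identity gives $E^\top w=\rho\hat e$ for some $\rho\in\mathbb C$. The vector $\tilde w=w-\rho e$ is then nonzero, lies in $U+\mathrm iU$, and satisfies $E^\top\tilde w=0$. The first identity becomes
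$$\tilde w^\top Jz=\lambda\tilde w^\top\Gamma^{-1}z\quad\text{for all }z\in T.$$
This is (6), contrary to the assumption.

If $j=0$, omit $e,h,m,\sigma$ and let $u$ range over $\mathbb R^K$. The claim is then the assumption itself. The rest of the proof covers both cases.

By pole placement on the controllable subspace, there is a linear map $\Lambda$ such that $A_0=\hat A+\hat B\Lambda$ has no eigenvalue in $\mathrm i\mathbb R$. Set $u=\Lambda z+v$ and $\omega=(h,m,v,\dot h)$. Then (12) becomes
$$\dot z=A_0z+R(z,\omega),\qquad R(0,0)=0,\quad D_zR(0,0)=0,\tag{13}$$
with $R$ smooth.

By Lemma 3(i), the two rest points give small constants $(z_\pm,h_\pm,m_\pm,v_\pm)$ that solve (13) with all derivatives equal to zero. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Prescribe
$$(h,m,v)(\tau)=\chi(-\tau)(h_-,m_-,v_-)+\chi(\tau)(h_+,m_+,v_+).$$
At most one summand is nonzero at any time. Hence $h,m\ge0$ and $hm=0$.

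If $T=\{0\}$, there is nothing left to solve. Otherwise, let $\mathcal G$ be the exponentially decaying Green's function of $\dot z=A_0z$ on $\mathbb R$. Then $g=\int\|\mathcal G\|<\infty$ and $\int\mathcal G=-A_0^{-1}$.

Choose a small $\delta$ such that $\|D_zR\|\le1/(2g)$ whenever $\|z\|,\|\omega\|\le\delta$. Shrink the neighborhood so that $\|z_\pm\|\le\delta$, $\|\omega(\tau)\|\le\delta$ and $\|R(0,\omega(\tau))\|\le\delta/(2g)$ for all $\tau$.

Consider the complete metric space of continuous paths $z:\mathbb R\to T$ with $\sup\|z\|\le\delta$ and limits $z_\pm$ at $\pm\infty$. The map $z\mapsto\mathcal G*R(z,\omega)$ preserves the bound. It preserves the limits by dominated convergence, since $z_\pm=-A_0^{-1}R(z_\pm,\omega(\pm\infty))$. It is a contraction with constant $1/2$.

The fixed point solves (13), and for small $\delta$ it gives a solution of (4) with the required limits. For $\tau\le-1$ we have $h=h_-$, so $x(\tau)\in\Phi(x_-)$. ∎

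## 11. Proof of Lemma 5

By concatenation of prices and continuous dependence, a solution of (4) with nonnegative prices that starts in $\mathcal R$ stays in $\mathcal R$.

**A connected set of rest points.** Let $B_0=\max_{\mathcal X}\langle F(x),x\rangle$. Testing the rest point condition against $0\in\mathcal X$ gives
$$\langle\alpha,E^\top x\rangle\le B_0\quad\text{at every rest point}.\tag{14}$$
Choose $\bar s>\max\{s,\,1+\max_{\mathcal X}\|F\|_\infty\}$ and $\bar p>B_0/\min_kl_k^*$. For $s'\in[s,\bar s]$, consider the following self-map of $\mathcal X\times[0,\bar p]^K$:
$$(x,p)\mapsto\Big(\Pi_{\mathcal X}\big(x+F(x)-E(p+s'\mathbf1)\big),\ \Pi_{[0,\bar p]^K}\big(p+E^\top x-l^*\big)\Big).$$
At a fixed point, $(x,p+s'\mathbf1)$ is a rest point, and $p^k>0$ implies $(E^\top x)^k\ge l_k^*$. Hence $\langle p,l^*\rangle\le\langle p,E^\top x\rangle\le B_0$. So $p^k<\bar p$ for all $k$, which implies $E^\top x\le l^*$. Therefore $(x,p+s'\mathbf1,s')\in\mathcal C$.

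The theorem of Browder (1960) concerns a continuous family of self-maps of a compact convex subset of Euclidean space, indexed by a compact interval. It states that the set of pairs (parameter, fixed point) has a connected component that meets both ends of the interval. We obtain a compact connected set $\mathcal C_0\subseteq\mathcal C$ that meets the levels $s$ and $\bar s$. All prices on $\mathcal C_0$ are at least $s>0$.

**Reachability spreads along $\mathcal C_0$.** Since $\mathcal C_0$ is connected and has more than one point, each of its nonempty relatively open subsets is uncountable. By (R1), controllable points are dense in $\mathcal C_0$.

Let $\mathcal D$ be the closure of the set of controllable points of $\mathcal C_0$ whose action profile lies in $\mathcal R$. At level $\bar s$ we have $F(x)-E\alpha<0$, so $x=0$ and $T=U=\{0\}$. Such a point is controllable, so $\mathcal D$ is nonempty.

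We show that $\mathcal D$ is open in $\mathcal C_0$. Take a point of $\mathcal D$. By (R1), Lemma 4 applies at that point and gives a relatively open neighborhood $V\subseteq\mathcal C_0$. By the definition of $\mathcal D$, the set $V$ contains a controllable point whose profile $x_-$ lies in $\mathcal R$.

The linearization of (5) at this point is controllable. By the local controllability theorem, arbitrarily small price variations lead from $x_-$ to every point of a neighborhood of $x_-$ in $\Phi(x_-)$, along trajectories that stay close to $x_-$. These trajectories solve (4) by Lemma 3(ii). So this neighborhood lies in $\mathcal R$.

Now take any point of $V$, with profile $x_+$. The trajectory of Lemma 4 lies in this neighborhood at all sufficiently negative times. It therefore stays in $\mathcal R$, and $x_+\in\mathcal R$ because $\mathcal R$ is closed. Thus all controllable points of $V$ belong to $\mathcal D$. They are dense in $V$, so $V\subseteq\mathcal D$.

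By connectedness, $\mathcal D=\mathcal C_0$. Since $\mathcal R$ is closed and $\mathcal C_0$ meets level $s$, the first claim follows.

**The schedule.** Under the price $\bar s\mathbf1$, every solution of (4) satisfies
$$\frac d{d\tau}\frac12\langle x,\Gamma^{-1}x\rangle\overset{(a)}\le\langle x,F(x)-\bar sE\mathbf1\rangle\overset{(b)}\le-\|x\|,$$
where (a) uses $0\in\mathcal X$, and (b) uses $x\ge0$ and the choice of $\bar s$. So all solutions reach $0$ within a common finite time. Follow this reset by prices that lead from $0$ to within $\varepsilon/2$ of the given point of $\mathcal R$. A close enough $L^1$ approximation by a nonnegative rational step function, of rational duration, is the required schedule. ∎

## 12. Proof of Lemma 6

**Step 1: A reachable branch.** Take rational numbers $s^{(i)}\downarrow0$, and points $(x^{(i)},\alpha^{(i)},s^{(i)})\in\mathcal C$ with $x^{(i)}\in\mathcal R$ from Lemma 5. By (14) and complementarity, $\langle\alpha^{(i)}-s^{(i)}\mathbf1,l^*\rangle\le B_0$. So a subsequence of $(x^{(i)},\alpha^{(i)})$ converges to some $(x^*,\alpha^*)\in\mathcal N_{\rm opt}$. We pass to this subsequence.

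Let $T=T(x^*)$ and $S=S(x^*)$, and define
$$\mathcal E(y,\alpha,s)=\big((y-l^*)_S,\ (\alpha-s\mathbf1)_{S^c}\big).$$
Since (7) is invertible, the equations
$$x\in x^*+T,\qquad P_T(F(x)-E\alpha)=0,\qquad\mathcal E(E^\top x,\alpha,s)=0\tag{15}$$
have a locally unique smooth solution $(x^*(s),\alpha^*(s))$ for $s$ near 0.

By (R2), $\alpha^{*k}>0$ for $k\in S$. The loads outside $S$ are strictly below their targets. Together with Lemma 3(i), this shows that $(x^{(i)},\alpha^{(i)},s^{(i)})$ satisfies (15) for large $i$. Therefore
$$x^*(s^{(i)})\in\mathcal R\ \text{ for large }i,\qquad\alpha^*(s)\ge s\mathbf1\ \text{ for small }s\ge0.\tag{16}$$

**Step 2: A rational controller.** Add to (5) the integrator $\dot\mu=\mathcal E(E^\top x,\alpha,s)$, with $\mu\in\mathbb R^K$. The linearization at $x=x^*$, $\alpha=\alpha^*$, $\mu=0$, $s=0$ is
$$\dot v=\Gamma P_T(Jv-Eu),\qquad\dot\mu=\big((E^\top v)_S,u_{S^c}\big).$$
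With outputs $(E^\top v,\mu)$, this system is observable by (R2).

It is also controllable. A left null vector $(w,\phi)$ in the Hautus test at $\lambda$ satisfies $\lambda\phi=0$. If $\lambda\ne0$, then $\phi=0$, and $w=0$ because the rest point is controllable. If $\lambda=0$, then $(\Gamma w,\phi)$ annihilates the range of (7), so it vanishes.

Hence there is an observer-based controller
$$\dot o=G_0o+H_0(E^\top x-l^*)+H_1\mu+g_2,\qquad\alpha=L_0o+b\tag{17}$$
with $b=\alpha^*$, for which $(x,\mu,o)=(x^*,0,0)$ is an equilibrium at $s=0$ with a Hurwitz Jacobian.

Replace the coefficients of (17) by close enough rational ones. By the implicit function theorem, the new closed loop has a nearby equilibrium with a Hurwitz Jacobian for every small $s$, and this equilibrium is smooth in $s$. Since $\dot\mu=0$ there, its action and price solve (15). They are therefore *exactly* $x^*(s)$ and $\alpha^*(s)$, despite the rounding.

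With $q=(\mu,o)$, the controller has the rational affine form used in (2), and $\alpha=Lq+b$. Append the stable filter $\dot{\hat y}=E^\top x-\hat y$. Write $z=(x,q,\hat y)$, and let $z^*(s)$ be the equilibrium.

For now, do not clip the price at zero. On the face, $z^*(s)$ is locally exponentially stable, uniformly for small $s$. A solution of the projected closed loop that starts near $z^*(s)$ stays within $C\|z(0)-z^*(s)\|$ of it during $[0,1]$. By Lemma 3(ii), it then follows the dynamics on the face. So there are $C_1\ge1$ and $c_1,\delta_1,s_{\max}>0$ such that
$$\|z(\tau)-z^*(s)\|\le C_1e^{-c_1\tau}\|z(0)-z^*(s)\|\tag{18}$$
for every fixed $s\in[0,s_{\max}]$, whenever $\|z(0)-z^*(s)\|\le\delta_1$. We take $s_{\max}$ small enough for the second part of (16). Let $C_2$ be a Lipschitz constant of both $z^*(\cdot)$ and $\alpha^*(\cdot)$ on $[0,s_{\max}]$.

**Step 3: The plan.** Choose $\rho>0$ with $2C_1\rho\max\{1,\|L\|\}\le1$. Using (16), choose $s^\circ=s^{(i)}$ such that
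$$x^*(s^\circ)\in\mathcal R,\qquad s^\circ\le\min\{s_{\max},\ \delta_1,\ 1/(1+C_2)\}.$$
By Lemma 5, some schedule brings (4) from every state to within $\rho s^\circ/4$ of $x^*(s^\circ)$. Choose rational $(q^\circ,\hat y^\circ)$ within $\rho s^\circ/4$ of the corresponding components of $z^*(s^\circ)$. This completes the plan, which does not depend on the sample path.

Fix a path satisfying (8), and let a trial of this plan start at turn $t'$. The Riemann sums of the schedule have error $O(\eta_{t'})$. Lemma 2(ii) then shows that, for large $t'$,
$$\|z_{t_0}-z^*(s^\circ)\|\le\rho s^\circ.\tag{19}$$

**Step 4: Tracking the floor.** Consider the auxiliary recursion that continues (1) and (2) forever from $z_{t_0}$, with the same realized noise and the unclipped price $Lq_t+b$. We will show that it coincides with the actual trial.

Choose $D_1\ge1$ with $C_1e^{-c_1D_1}\le1/2$. Let $t_{i+1}$ be the first turn with $\tau_{t_{i+1}}\ge\tau_{t_i}+D_1$. Below, $o(1)$ denotes a quantity that tends to zero as $t_0\to\infty$, uniformly in $i$. Since $a<1$, we have $t_{i+1}/t_i=1+o(1)$. Hence
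$$s_{t_i}-s_{t_{i+1}}=o(1)s_{t_i},\qquad\eta_{t_i}\le t_i^{-\kappa}=\frac{t_0^{-\kappa}}{s^\circ}s_{t_i}=o(1)s_{t_i}.\tag{20}$$

Suppose that $\|z_{t_i}-z^*(s_{t_i})\|\le\rho s_{t_i}$, which holds for $i=0$ by (19). Compare the recursion on $[t_i,t_{i+1}]$ with the continuous closed loop in which $s$ is frozen at $s_{t_i}$. By Lemma 2(ii), (8) and (20), they differ by $o(1)s_{t_i}$. Using (18) and the Lipschitz continuity of $z^*(\cdot)$, we obtain
$$\|z_t-z^*(s_t)\|\le\big(C_1\rho e^{-c_1(\tau_t-\tau_{t_i})}+o(1)\big)s_t,\qquad t_i\le t\le t_{i+1}.$$
For large $t_0$, the right side is at most $\rho s_t$ at $t=t_{i+1}$, which closes the induction. It is at most $2C_1\rho s_t$ throughout the interval.

By the choice of $\rho$, for all $t\ge t_0$,
$$\|Lq_t+b-\alpha^*(s_t)\|\le s_t,\qquad\|\hat y_t-E^\top x^*(s_t)\|\le s_t.$$
By (16), the first bound gives $Lq_t+b\ge0$, so clipping has no effect. The two bounds also give
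$$\|(\hat y_t,\alpha_t)-(E^\top x^*,\alpha^*)\|_\infty\le(1+C_2)s_t\le(t_0/t)^\kappa.$$
By induction on $t$, the actual trial equals the auxiliary recursion and passes every test. ∎

## 13. Proof of Lemma 7

The sets of points of $\mathcal L$ that satisfy (3) are nonempty, compact and nested in $t$. So some $(y^*,\alpha^*)\in\mathcal L$ satisfies
$$\|(\hat y_t,\alpha_t)-(y^*,\alpha^*)\|=O(t^{-\kappa}).\tag{21}$$

Let $z^t(\cdot)=(x^t(\cdot),\hat y^t(\cdot))$ solve (4) at the constant price $\alpha^*$, together with $\dot{\hat y}=E^\top x-\hat y$, starting from $(x_t,\hat y_t)$. For every fixed $D$, Lemma 2(ii), (8) and (21) give
$$\max_{t':\ 0\le\tau_{t'}-\tau_t\le D}\|(x_{t'},\hat y_{t'})-z^t(\tau_{t'}-\tau_t)\|=O(t^{-\kappa}).\tag{22}$$
The time grid has spacing at most $\eta_t$, so (21) and (22) imply
$$\max_{0\le\tau\le D}\|\hat y^t(\tau)-y^*\|=O(t^{-\kappa}).\tag{23}$$

**Convergence.** Let $\bar x$ be a limit point of $x_t$. By (23) and continuous dependence, the solution that starts at $(\bar x,y^*)$ has $\hat y\equiv y^*$. Its total load is therefore constantly $y^*$. By (R3) the solution is constant, so $(\bar x,\alpha^*)\in\mathcal N_{\rm opt}$ and $E^\top\bar x=y^*$.

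By (8) and (21), $\|x_{t+1}-x_t\|\to0$. So the set of limit points of the bounded sequence $x_t$ is connected. It is countable by (R2), and is therefore a single point $x^*$.

**Rate.** Let $z^*=(x^*,y^*)$. For large $t$, the path $z^t$ stays close to $z^*$ on $[0,3]$. By (R2) and Lemma 3(ii), $x^t$ follows (5) on $[1,3]$.

The linearization of (5) and the filter at $z^*$ is observable from $\hat y$. Indeed, if the deviation of $\hat y$ vanishes on an interval, so does the deviation of the load. Then the deviation of $x$ vanishes by (R2).

Hence, in the linearized system, the maximal output deviation on $[1,3]$ is a norm of the state deviation at time 1. The nonlinear solution differs from the linearized one by a quadratic term. So for some $c_2>0$,
$$\max_{1\le\tau\le3}\|\hat y^t(\tau)-y^*\|\ge c_2\|z^t(1)-z^*\|-C\|z^t(1)-z^*\|^2.$$
Since $z^t(1)\to z^*$, (23) gives $\|z^t(1)-z^*\|=O(t^{-\kappa})$. By Lipschitz dependence, the same bound holds on all of $[1,3]$.

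For every large $t'$ there is a turn $t$ with $\tau_{t'}-\tau_t\in[1,3]$, and $t/t'\to1$. Now (22) yields $\|x_{t'}-x^*\|=O(t'^{-\kappa})$. Together with (21), this proves the lemma. ∎

## 14. Proof of Theorem 1 and Corollary 1

By Lemma 1, the game $r^\theta$ is regular for almost every $\theta$. Regularity does not involve $a$, $\kappa$, the initial profile or the noise. Fix a regular game and a sample path satisfying (8). By Lemma 2(i), almost every path does.

Suppose that infinitely many trials are run. Then the plan of Lemma 6 is tried at arbitrarily late turns, and one of these trials is never abandoned. This is a contradiction. So there is a last trial, and Lemma 7 gives the convergence and the rate. Since $\mathcal X$ is bounded, dominated convergence gives $\mathbb E\|x_t-x^*\|^2\to0$. This proves Theorem 1.

For Corollary 1, the expected payoffs are affine in each player's strategy, and $F$ depends linearly on the payoff array. Every perturbation in Definition 4 is a change of this array. So the proof of Lemma 1 applies with the whole array as the parameter, since the required derivatives are already onto in the directions $(c,M)$.

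The sampling errors are bounded and have conditional mean zero. No target can bind, so general position holds and $\alpha^*=0$. The argument above now gives the convergence. The payment at turn $t$ is at most $N\|\alpha_t\|_\infty=O(t^{-\kappa})$, and summing over turns completes the proof. ∎

## 15. Proof of Proposition 1

The target never binds, so $\mathcal N_{\rm opt}$ consists of the NE at price zero. Let $\theta=0$. At an NE, $x_2>\frac12$ forces $x_1=0$, then $x_3=1$, and then $x_2=0$, a contradiction. By symmetry, the only NE is $(\frac12,\frac12,\frac12)$. The Jacobian $J$ has eigenvalues $-1$ and $e^{\pm\mathrm i\pi/3}$.

For small $\theta$, all NE are close to this point, so they are zeros of the invertible affine map $F_\theta$. Hence the NE $x^*$ is unique and interior. The Jacobian still has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. Let $w$ be a corresponding left eigenvector. If $\theta=0$, then $w^\top\mathbf1=0$, since $J\mathbf1=-\mathbf1$.

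Let $z_t=w^\top(x_t-x^*)$. On the event in (i) or (ii), there is a turn $t_1$ from which the projection is inactive and the price does not affect $z_t$. Thus
$$z_{t+1}=(1+\lambda\eta_t)z_t+\eta_tw^\top\xi_t,\qquad t\ge t_1.$$
The sequence $z_t$ is bounded, while $\prod_{i=t_1}^t|1+\lambda\eta_i|\to\infty$. Dividing by the product and taking the limit gives
$$z_{t_1}=-\sum_{t\ge t_1}\frac{\eta_tw^\top\xi_t}{\prod_{i=t_1}^t(1+\lambda\eta_i)}.$$
For each deterministic $t_1$, the left side is $\mathcal F_{t_1}$-measurable. The right side is a nonconstant Gaussian variable that is independent of $\mathcal F_{t_1}$. So the equality has probability 0, and a union over $t_1$ completes the proof. ∎
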